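\documentclass[]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[fleqn]{amsmath}
\usepackage{amsthm,amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Mean}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\step}[1]{\smallskip\emph{\underline{#1}}.}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{On Optimal Group Testing with Bounded Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dilution limits the number $k$ of items that can be pooled in one group test, and one attraction of the Pairwise Testing Algorithm (PTA) is that it needs only $k=2$. We study the least expected number of perfect tests with which an arbitrary adaptive algorithm obeying this limit classifies $n$ items, each defective independently with a known probability $p$.

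For every $k$ and $p$, we determine this number, as $n\to\infty$, to within two tests per defective. When $p\to0$ and $np\to\infty$, we obtain its exact first order asymptotics for all $k$. In particular, the entropy bound $nh(p)$ is then attained to first order if and only if $\liminf kh(p)\ge2$. If $k=p^{-a+o(1)}$ with $0<a<1$, the number $1/(1-a)$ is not an integer, and $np\gg\log(1/p)$, the optimum exceeds $n/k$ by $\lceil 1/(1-a)\rceil+o(1)$ tests per defective. For $k=2$ we find the optimum at every fixed $p$ up to $O(1)$ tests in total. In this sense PTA is optimal among algorithms with pools of at most two items exactly for $\frac{5-\sqrt{17}}{4}\le p\le\frac{3-\sqrt5}{2}$.
\end{abstract}

\section{Introduction}\label{s:intro}

In \emph{Group Testing} (GT), a test is applied to a pool of items and tells whether the pool contains a defective. Dorfman \cite{dorfman} observed in 1943 that, when defectives are rare, pooling classifies a population with far fewer tests than it has members. In a laboratory, however, a defective sample diluted by too many good ones is no longer detected. The assay therefore comes with a limit on the pool size, and one wants the best algorithm that respects it. We study this question under the following assumptions.
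\begin{itemize}
\item[] \underline{A1}: each of $n$ items is defective with a known probability $p=1-q\in(0,1)$, independently of the others.
\item[] \underline{A2}: a pool may contain at most $k$ items, and such pools are tested without error.
\item[] \underline{A3}: each pool may depend on all earlier outcomes, and every item must be classified correctly.
\end{itemize}
Let $E_{n,k}$ be the least expected number of tests. It is subadditive in $n$, so $c_k(p)=\lim_n E_{n,k}/n$ exists. Throughout, $\log$ has base 2 and $h$ is the binary entropy.

In 1960, Ungar \cite{ungar} showed that individual testing is optimal for $p\ge\frac{3-\sqrt5}{2}$, whatever the pool size. Below this point, most exact results concern the \emph{nested} algorithms of Sobel and Groll \cite{sobelgroll}, which follow a positive test by a test of a part of the contaminated set; see \cite{zaman,aldridge}. In 1990, Yao and Hwang \cite{yaohwang} proved that the Pairwise Testing Algorithm (PTA) is the best nested algorithm for all $n$ precisely when $1-\frac{\sqrt2}{2}\le p\le\frac{3-\sqrt5}{2}$. \v{C}i\v{z}ikovien\.{e} and Skorniakov \cite{cs} found the distribution of its number of tests, and Malinovsky and Skorniakov \cite{ms} extended the optimality theorem to ordered nested testing with unequal probabilities. The paper \cite{cs} recommends PTA in part because pools of two items are safe from dilution. This prompted our two questions. Is PTA the best way to use such pools? And what does a limit on the pool size cost in general?

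The standard bounds are
\begin{equation}\label{e:old}
n\max\{q/k,\,h(p)\}\le E_{n,k}\le 1+nq/k+np(2+\log k).
\end{equation}
The lower bound combines the entropy bound with the fact that every good item must be in a negative pool. The upper bound comes from \emph{binary splitting} \cite{hwang}: test $k$ items and, if they are contaminated, locate the first defective by halving. The adaptive results of Gebhard et al.\ \cite[Theorems 6.1 and 6.2]{gebhard}, stated for a fixed sublinear number of defectives, have this form, and we know of no sharper general estimates. The two sides of \eqref{e:old} can differ asymptotically by a factor of 2. They also leave open how many tests a defective costs on top of the screening term $nq/k$. Other work on limited pools treats non-adaptive designs \cite{katona,gandikota,gebhard,tan}, the worst case \cite{fkw,cariolaro}, or a single defective \cite{twenty}.

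We show that screening new items and searching contaminated pools can be done \emph{by the same tests}. This leads to a non-nested algorithm which, for every $k$ and $p$, comes asymptotically within two tests per defective of an explicit lower bound. When $p\to0$ and $k$ grows as a power of $1/p$ with exponent below one, we also find the exact cost of a defective in a large population, apart from a discrete set of exponents. Finally, we determine $c_2(p)$ for all $p$.

Section \ref{s:results} describes the algorithms and states the results. Section \ref{s:discussion} comments on them and on the origin of the ideas. The proofs are in the appendix.

\section{Results}\label{s:results}

The function $\psi(y)=h(y)/(1-y)$ increases on $[0,1)$, and $\psi(1/2)=2$. Define $\theta=\theta(k,p)\in(0,1/2]$ and $L=L_k(p)$ by
\begin{equation}\label{e:theta}
\psi(\theta)=\min\left\{2,\frac{kh(p)}{q}\right\},\qquad L=\frac{h(p)}{h(\theta)}.
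\end{equation}
Thus $L=h(p)$ if $\theta=1/2$. In all cases $L\ge\frac{q}{k(1-\theta)}$, with equality if $\theta<1/2$. One should think of $\theta$ as the ideal proportion of positive tests.

\begin{thm}\label{t:main}
For all $k\ge1$ and $p\in(0,1)$,
\begin{equation}\label{e:limit}
L\le c_k(p)\le L+\frac{p}{1-\theta}\le L+2p.
\end{equation}
Moreover, there is an absolute constant $C$ such that, for all $n$, $k$ and $p$,
\begin{equation}\label{e:finite}
nL\le E_{n,k}\le n(L+3p)+C\bigl(1+L\sqrt{n/p}\,\bigr).
\end{equation}
\end{thm}

\noindent Since $L\ge h(p)\ge p\log(1/p)$, the next statement follows at once from \eqref{e:theta} and \eqref{e:finite}.

\begin{cor}\label{c:first}
Let $p\to0$ and $np\to\infty$, and let $k$ vary arbitrarily. Then $E_{n,k}\sim nL_k(p)$. In particular, $E_{n,k}\sim nh(p)$ if and only if $\liminf kh(p)\ge2$.
\end{cor}

The upper bounds come from the following \emph{Stack Testing Algorithm} (STA). An unclassified item is either kept in a stack or called \emph{fresh}. Positive pools are remembered as \emph{blocks} of consecutive items of the stack. Blocks may overlap.
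\emph{
\begin{itemize}
\item[(i)] If the stack is empty, push $k$ fresh items and test them. Otherwise, let $m$ be the size of the newest block. Find the largest $i\le m-1$ such that, after pushing $k-i$ fresh items, the top $k-1$ items are all good with conditional probability at least $1-\theta$. Push $k-i$ fresh items and test the top $k$.
\item[(ii)] A positive pool becomes the newest block. The items of a negative pool are classified as good and deleted from the stack and from all blocks.
\item[(iii)] If the newest block is now a single item, classify it as defective, delete it, and discard all blocks that contained it. Unclassified items left in no block leave the stack and are fresh again.
\end{itemize}}
\noindent When $\theta=1/2$, we first lower $k$ to the least integer with $kh(p)\ge2q$. To empty the stack without using fresh items, the \emph{padded} step (i) is replaced by an \emph{unpadded} one: test the top $i$ items, where $i\le m-1$ is the largest number for which the top $i-1$ items are all good with conditional probability at least $1-\theta$. The proof specifies when to switch.

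The second theorem locates the optimum between the bounds of Theorem \ref{t:main}.

\begin{thm}\label{t:stairs}
Fix $a\in(0,1)$ such that $\gamma=1/(1-a)$ is not an integer. Let $p\to0$, $k=p^{-a+o(1)}$ and $np/\log(1/p)\to\infty$. Then
\begin{equation*}
E_{n,k}=\frac nk+\bigl(\lceil\gamma\rceil+o(1)\bigr)np.
\end{equation*}
Furthermore, $\theta\to0$ and $(c_k(p)-L)/p\to\lceil\gamma\rceil-\gamma$.
\end{thm}

\noindent The last limit takes every value in $(0,1)$. Hence neither the lower bound $L$ nor the upper bound $L+p/(1-\theta)$ can be improved by $\eps p$ for a fixed $\eps>0$ and all $k,p$.

We turn to $k=2$. Recall that PTA tests a pair and, if the pair is positive, one of its members. It uses $n\frac{2-q^2}{1+q}+O(1)$ tests on average \cite{yaohwang}, \cite[Corollary 2.1]{cs}. For pairs, the padded steps of STA reduce to a rule that does not involve $p$. We call it the \emph{Chain Testing Algorithm} (CTA).
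\emph{
\begin{itemize}
\item[(i)] Push the items onto a stack one at a time. Whenever an item is pushed onto a nonempty stack, test the top two items.
\item[(ii)] If the test is negative, remove both as good, and remove the item beneath them, if there is one, as defective.
\item[(iii)] When all items have been pushed, test those left in the stack individually.
\end{itemize}}

\begin{prop}\label{p:chain}
Fix $p<1/3$. The number $T_n$ of tests made by CTA satisfies $\Mean T_n=n\frac{1+p}{2q}+O(1)$ and
\begin{equation*}
\sqrt n\left(\frac{T_n}{n}-\frac{1+p}{2q}\right)\xrightarrow{d}N\left(0,\frac{p(5+3p)}{4q^2}\right).
\end{equation*}
\end{prop}

\begin{thm}\label{t:pairs}
For every fixed $p\in(0,1)$, we have $nc_2(p)\le E_{n,2}\le nc_2(p)+O(1)$, where
\begin{equation*}
c_2(p)=\begin{cases}
\dfrac{1+p}{2q}, & 0<p\le\frac{5-\sqrt{17}}{4}=0.2192\ldots,\\[8pt]
\dfrac{2-q^2}{1+q}, & \frac{5-\sqrt{17}}{4}\le p\le\frac{3-\sqrt5}{2},\\[8pt]
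1, & \frac{3-\sqrt5}{2}\le p<1.
\end{cases}
\end{equation*}
These values are attained by CTA, PTA and individual testing, respectively.
\end{thm}

\section{Discussion}\label{s:discussion}

\begin{itemize}
\item Binary splitting pays separately for screening and for searching, and this is a first order loss. In the setting of Corollary \ref{c:first} with $k\sim1/h(p)$, the bounds \eqref{e:old} place $E_{n,k}/(nh(p))$ between 1 and 2, whereas its limit is $1.29\ldots$. With $k\sim2/h(p)$ they place it between 1 and $3/2$, and its limit is 1. In Theorem \ref{t:stairs}, the $\log k$ tests per defective of \eqref{e:old} are replaced by a constant.

\item The authors of \cite{cs} point out that a small gain in the mean may not be worth a larger variance. Pairs provide an instance. Just below $p=\frac{5-\sqrt{17}}4$, CTA has the smaller mean, but the variance in its central limit theorem is about $0.51$, against $0.31$ for PTA \cite[Corollary 2.2]{cs}.

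\item For fixed $p$, allowing a vanishing probability of error does not lower $c_k(p)$. Suppose that an algorithm errs with probability $\eps$. We may assume that its guess $\hat D$ of the defective set is consistent with the outcomes. Test individually every item $v$ for which $\hat D\triangle\{v\}$ is also consistent. If all results agree with $\hat D$, no other set is consistent. Otherwise, test all remaining items. A wrong guess costs at most $n$ further tests. A right guess costs one test for each $v$ such that $\hat D\triangle\{v\}$ is consistent, and the algorithm errs on each such set. The expected extra cost is thus at most $\eps n(1+\max\{p/q,q/p\})$.

\item Several ingredients are classical. The lower bound in Theorem \ref{t:main} is a short entropy argument in the spirit of Katona \cite{katona}; the substance of that theorem is the upper bound. Mixing suspected items with fresh ones, and choosing tests by their information, go back to Sobel and Groll \cite{sobelgroll,sobel}. Splitting in a prescribed unequal ratio is familiar from coding with unequal letter costs \cite{mehlhorn}. The comparison of two exchanged configurations that gives \eqref{e:single} below is the idea behind Ungar's theorem \cite{ungar}. The number $\gamma$ and rounding effects also occur in non-adaptive testing \cite{gandikota,gebhard,tan}, where they multiply the main term $n/k$.

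\item We do not determine $c_k(p)$ exactly for $k\ge3$, nor the transition at integer values of $\gamma$. Theorem \ref{t:pairs} compares PTA only with algorithms whose pools have at most two items.
\end{itemize}

\appendix
\section{Proofs}

Randomization does not lower the minimal mean, so algorithms are taken to be deterministic. We write $D$ for the set of defectives, and $D+v$, $D-v$ for $D\cup\{v\}$, $D\setminus\{v\}$. An item is \emph{cleared} once it has been in a negative pool. A test is a \emph{witness} of $v\in D$ if $v$ is the only defective in its pool. Every good item must be cleared and every defective must have a witness. Otherwise, changing the status of that item would change no outcome.

We use the following consequence of the Kraft and Gibbs inequalities. If a random binary word $Y$ takes values in a prefix-free set and has on average $y_0$ zeros and $y_1$ ones, then its entropy satisfies
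\begin{equation}\label{e:gibbs}
H(Y)\le y_1\log\frac1y+y_0\log\frac1{1-y}\quad\text{for every }y\in(0,1).
\end{equation}

\medskip\noindent\emph{Proof of Theorem \ref{t:main}.}

\step{Step 1: the lower bound} Let an algorithm make $T$ tests, and let $y\Mean T$ be the expected number of positive ones. The outcomes determine $D$, so \eqref{e:gibbs} gives $nh(p)\le h(y)\Mean T$. If $\theta=1/2$ or $y\le\theta$, this yields $\Mean T\ge nL$. Otherwise we use that all good items are cleared. This gives $(1-y)\Mean T\ge nq/k$, whence $\Mean T\ge\frac{nq}{k(1-\theta)}=nL$.

\step{Step 2: reductions} For $p\ge1/4$, concavity gives $h(p)+p\ge1$, so individual testing proves both upper bounds. Assume from now on that $p<1/4$, and put $\eta=1-\theta$. Lowering $k$ as in Section \ref{s:results} changes neither $\theta$ nor $L$. After that, $(k-1)\psi(p)\le\psi(\theta)$ in all cases, and
\begin{equation}\label{e:sizes}
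3/4\le kL\le3,\qquad 2p\le p\log(1/p)\le h(p)\le L.
\end{equation}
The function $G(z)=-\ln(1-z)/z$ increases on $(0,1)$. Hence so does
\begin{equation*}
\frac{\psi(1-z)}{\log(1/z)}=1+\frac{G(z)}{G(1-z)}.
\end{equation*}
It follows that $\psi(1-q^{k-1})\le(k-1)\psi(p)\le\psi(\theta)$, that is,
\begin{equation}\label{e:start}
q^{k-1}\ge\eta.
\end{equation}

\step{Step 3: the state of STA} Between tests the following properties hold.
\begin{itemize}
\item[(a)] Each block is an interval of the stack with at least 2 and at most $k$ items, and the blocks cover the stack.
\item[(b)] Of two blocks, the newer one has a strictly higher bottom item and a weakly higher top item. In particular, the newest block contains the top of the stack.
\item[(c)] The outcomes obtained so far are equivalent to the statement that the classified items have their assigned statuses and every block contains a defective.
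\end{itemize}
Indeed, a new pool contains the top of the stack and lies strictly above the bottom of the newest block. This preserves (b). After a negative test the newest block is nonempty, and any older block that was shortened keeps at least two items. So only the newest block can become a singleton, and rule (iii) then discards it. Finally, a discarded block contains a classified defective, which preserves (c). By (c), fresh items are conditionally independent of each other and of the stack, and each is defective with probability $p$.

Suppose that the stack is nonempty, and number its places from the top. For $0\le i\le m$, let $R_i$ be the probability, \emph{under the original product measure}, that every block has a defective in a place numbered higher than $i$. Then $R_i$ is nonincreasing and $R_m=0$. Every block reaches down at least to place $m$. So for $1\le i\le m$, conditioning on the item in place $i$ gives
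\begin{equation*}
R_{i-1}=qR_i+pA_i,
\end{equation*}
where $A_i$ is the probability that all blocks lying wholly below place $i$ are contaminated. As $A_i$ is nondecreasing, so is $R_{i-1}-R_i=p(A_i-R_i)$. Thus $(R_i)$ is concave, and
\begin{equation}\label{e:concave}
R_i\ge\frac{m-i}{m-i+1}R_{i-1}.
\end{equation}

Consider a pool that uses the top $i$ items of the present stack. Its size is $s=k$ if it is padded and $s=i$ if not. Let $\nu^{(i)}$ be the conditional probability that it is negative. Let $w^{(i)}$ be the conditional probability that all its items, except possibly the lowest, are good. By (c),
\begin{equation}\label{e:probs}
\nu^{(i)}=q^sR_i/R_0,\qquad w^{(i)}=q^{s-1}R_{i-1}/R_0.
\end{equation}
STA takes the largest $i\le m-1$ with $w^{(i)}\ge\eta$. By \eqref{e:start}, $i=1$ qualifies, so the algorithm is well defined.

\step{Step 4: two inequalities for one test} Let $\nu_t$ and $w_t$ be these two probabilities for the $t$th pool actually tested. Then $b_t=w_t-\nu_t$ is the conditional probability that the test is a witness of its lowest item. Put $f_t=\nu_t$ if the stack is nonempty and $i=m-1$, and $f_t=0$ otherwise. By the choice of $i$, or by \eqref{e:start} when the stack is empty, every test satisfies
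\begin{equation}\label{e:A}
\nu_t+b_t\ge\eta.
\end{equation}
We claim that every test begun with a nonempty stack also satisfies
\begin{equation}\label{e:B}
\frac{h(\nu_t)}{h(\theta)}+\frac{\theta}{\eta}\,b_t+f_t\ge1.
\end{equation}

We drop the index $t$. Let first $i\le m-2$. By \eqref{e:probs} and the maximality of $i$, we have $\nu\le w^{(i+1)}<\eta$. By \eqref{e:concave}, $\nu\ge\frac23qw\ge\eta/2$. The left side of \eqref{e:B} is at least $h(\nu)/h(\theta)+\theta(1-\nu/\eta)$, which is concave in $\nu$ and equals 1 at $\nu=\eta$. Since $h(x)\ge4x(1-x)$ and $h(\theta)\le1$, its value at $\nu=\eta/2$ is at least $1-\theta^2+\theta/2\ge1$.

Now let $i=m-1$. Then $f=\nu\ge\frac12qw\ge\frac38\eta$. If $\nu\ge\eta$, concavity gives $h(\nu)/h(\theta)\ge(1-\nu)/\theta\ge1-\nu$, which suffices. If $\frac38\eta\le\nu\le\eta$, then $\frac\theta\eta b+f\ge\frac\theta\eta(b+\nu)\ge\theta$, and it remains to show that $h(\nu)\ge\eta h(\theta)$. By concavity we need only check the endpoints, and $\nu=\eta$ is clear. For $\theta\le3/8$ we have $h(3\eta/8)\ge\eta h(3/8)\ge\eta h(\theta)$. For $\theta>3/8$ we have $h(3\eta/8)\ge h(3/16)>5/8>\eta$. This proves \eqref{e:B}.

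\step{Step 5: summation} Start with an empty stack and a finite or infinite supply of fresh items. Let $\tau$ be an integrable stopping time at which the stack is empty. Suppose that $N$ items, $d$ of them defective, have been classified by then. We claim that
\begin{gather}
\Mean d=p\Mean N,\qquad \Mean\sum_{t\le\tau}h(\nu_t)=h(p)\Mean N,\label{e:sum1}\\
\Mean\sum_{t\le\tau}b_t\le p\Mean N,\qquad \Mean\sum_{t\le\tau}f_t\le p\Mean N.\label{e:sum2}
\end{gather}
Let $X_v$ be the indicator that $v$ is defective. The event that $v$ is ever put in a pool is determined by the other items, so $X_v-p$ has mean zero on it. By (c), it also has mean zero on the event that $v$ is put in a pool but is unclassified at time $\tau$. Subtracting and summing over $v$ gives $\Mean(d-pN)=0$. The sum converges absolutely because at most $k\tau$ items are used.

By (c), the observed sequence of outcomes has probability $p^dq^{N-d}$. Its entropy is therefore $h(p)\Mean N$, and the chain rule gives the second identity in \eqref{e:sum1}.

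Suppose that a test is a witness of its lowest item $v$. The resulting block can be discarded only when $v$ is classified. Until then, by (b), all pools lie strictly above $v$. So this happens at most once for each $v$, and $v$ is classified by time $\tau$. This gives the first inequality in \eqref{e:sum2}. The second holds because a negative test with $i=m-1$ classifies a defective.

\step{Step 6: proof of \eqref{e:limit}} Take an infinite supply. For $1\le J\le\infty$, a \emph{$J$-round} starts with an empty stack, uses padded steps for its first $J$ tests and unpadded steps afterwards, and ends when the stack is next empty. Let it make $\tau_J$ tests and classify $N_J\ge1$ items. An unpadded test either classifies an item or creates a shorter newest block, so $\tau_J$ is bounded for finite $J$.

If $\Mean\tau_J<\infty$, then
\begin{equation}\label{e:renewal}
c_k(p)\le\Mean\tau_J/\Mean N_J.
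\end{equation}
To see this, apply successive $J$-rounds to $n$ items. If a round runs out of fresh items, abandon it and test individually the $j$ items that were unclassified when it began. By (c), the rounds can be coupled with independent rounds on infinite supplies. By Wald's identity and the elementary renewal theorem, they cost at most $n\Mean\tau_J/\Mean N_J+o(n)$ on average. Each value of $j$ occurs at the start of at most one round. So the individual tests cost on average at most $\sum_{j\le n}j\Prob(k\tau_J>j)=o(n)$.

Suppose that $\Mean\tau_\infty<\infty$. Each negative test of an $\infty$-round classifies $k$ good items, so $\Mean\sum_t\nu_t=(q/k)\Mean N_\infty$. Summing \eqref{e:A} gives $\eta\Mean\tau_\infty\le(q/k+p)\Mean N_\infty$. By \eqref{e:renewal}, $c_k(p)\le(q/k+p)/\eta\le L+p/\eta$.

Suppose instead that $\Mean\tau_\infty=\infty$. Since $\tau_J\ge\min\{\tau_\infty,J\}$, we have $\Mean\tau_J\to\infty$. Inequality \eqref{e:B} applies to all tests of a round but the first. By Step 5,
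\begin{equation*}
\Mean\tau_J-1\le\left(L+\frac\theta\eta p+p\right)\Mean N_J=\left(L+\frac p\eta\right)\Mean N_J.
\end{equation*}
Hence $\Mean N_J\to\infty$, and letting $J\to\infty$ in \eqref{e:renewal} gives the same bound.

\step{Step 7: one pass through a finite set} Let $np\ge3$. By \eqref{e:sizes}, $n\ge2k$. A \emph{pass} uses padded steps while at least $k$ fresh items are available. From the first moment this fails, it uses unpadded steps until the stack is empty. Let it make $\tau$ tests and classify $N$ items. We show that, with an absolute constant $C_0$,
\begin{equation}\label{e:pass}
\Mean\tau\le(L+3p)\Mean N+C_0L\sqrt{n/p}.
\end{equation}

Let $\iota_t$ be minus the logarithm of the conditional probability of the $t$th outcome. With respect to the filtration $(\mathcal F_t)$ of the outcomes, consider the martingales
\begin{gather*}
U_t=\sum_{s\le t}(\mathbf 1\{\text{test $s$ is negative}\}-\nu_s),\qquad V_t=\sum_{s\le t}(\iota_s-h(\nu_s)),\\
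Z_t=\Mean(|D|\mid\mathcal F_t)-np.
\end{gather*}
Always $3/16\le\nu_t\le q$, so $\iota_t\le2\log(1/p)\le2h(p)/p$. Together with \eqref{e:sum1} and $\nu(1-\nu)\le h(\nu)$, this gives
\begin{equation}\label{e:variances}
\Mean U_\tau^2\le nh(p),\qquad \Mean V_\tau^2\le2nh(p)^2/p,\qquad \Mean Z_\tau^2\le np.
\end{equation}
Suppose that at time $t$ the stack is empty and $N'$ items, $d'$ of them defective, are classified. Then (c) gives $Z_t=d'-pN'$ and $\sum_{s\le t}\iota_s=N'h(p)+Z_t\log(q/p)$.

Let $\sigma$ be the last time before $\tau$ at which the stack is empty, possibly $\sigma=0$, and let $N'$ refer to that time. All tests up to time $\sigma$ are padded, so \eqref{e:A} gives
\begin{equation*}
\eta\sigma\le\frac{qN'-Z_\sigma}{k}-U_\sigma+\sum_{t\le\sigma}b_t.
\end{equation*}
Tests $\sigma+2,\dots,\tau$ begin with a nonempty stack, so \eqref{e:B} gives
\begin{multline*}
\tau-\sigma-1\le(N-N')L+\sum_{\sigma<t\le\tau}(b_t+f_t)\\
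+\frac{(Z_\tau-Z_\sigma)\log(q/p)-(V_\tau-V_\sigma)}{h(\theta)}.
\end{multline*}
Both inequalities hold pathwise. Let a star denote the maximal absolute value up to time $\tau$. Since $q/(k\eta)\le L$ and $\log(q/p)/h(\theta)\le L/p$, they imply
\begin{equation*}
\tau\le LN+\sum_{t\le\tau}(2b_t+f_t)+1+2U^*+\frac{2V^*}{h(\theta)}+\left(\frac2k+\frac{2L}p\right)Z^*.
\end{equation*}
By Doob's inequality, \eqref{e:variances} and \eqref{e:sizes}, each of the last four terms has mean at most an absolute constant times $L\sqrt{n/p}$. Now \eqref{e:sum2} yields \eqref{e:pass}.

\step{Step 8: proof of \eqref{e:finite}} Put $K=\max\{3,(24C_0)^2\}$. If $np\le K$, then \eqref{e:old} and \eqref{e:sizes} give $E_{n,k}\le1+4nL\le1+4\sqrt K\,L\sqrt{n/p}$.

For $np>K$ we use induction on $n$. A pass puts more than $n-k\ge n/2$ items in pools, so $\tau\ge n/(2k)\ge nL/6$. Since $L+3p\le\frac52L$ and $C_0\sqrt{n/p}\le n/24$, inequality \eqref{e:pass} forces $\Mean N\ge n/20$. The pass leaves $n-N<n$ fresh items. By the induction hypothesis and Jensen's inequality,
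\begin{equation*}
E_{n,k}\le\Mean\tau+\Mean E_{n-N,k}\le n(L+3p)+C+\Bigl(C_0+C\sqrt{19/20}\Bigr)L\sqrt{n/p}.
\end{equation*}
This proves \eqref{e:finite} if $C$ is large enough. $\qed$

\medskip\noindent\emph{Proof of Theorem \ref{t:stairs}.} Put $r=\lceil\gamma\rceil\ge2$, so that $r-1<\gamma<r$.

\step{Step 1: the upper bound} Let $s=\lceil k^{1/(r-1)}\rceil$. Since $\gamma<r$ means $a<(r-1)/r$, we have $skp\log k\to0$.

To \emph{probe} a set $Q$ of at most $k$ items, take a list $P$ of $k$ fresh items, and test $Q$ together with the first $k-|Q|$ of them. If this test is negative, $Q$ is good. If it is positive, test $P$. If $P$ is negative, $Q$ is contaminated. If $P$ is positive too, we call the probe an \emph{accident}. In that case test $Q$ alone and locate the first defective of $P$ by halving. An accident takes at most $4+\log k$ tests in all. In every case, the probe reveals whether $Q$ is contaminated and the statuses of an initial part of $P$, and it reveals nothing else. The rest of $P$ remains fresh.

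The algorithm tests $k$ fresh items at a time. A positive pool starts a \emph{search}. Split the contaminated set as evenly as possible into $s$ parts, and probe the nonempty parts until a contaminated one is found. The unprobed parts become fresh, and the search continues in the part found. After at most $r-1$ such levels, a defective is isolated.

If fewer than $k$ fresh items are available when they are needed, finish by binary splitting. At that moment at most $2k$ items are unclassified, and on average at most $1+2kp$ of them are defective. So finishing costs $O(\log k)$ tests on average.

Different searches lead to different defectives, so their expected number is at most $np$. A search has at most $rs$ probes. Outside accidents it has at most $r$ positive tests, counting the one that started it. Given the past, a probe is an accident with probability at most $kp$. Every test not yet counted is negative and clears $k$ new items. Therefore
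\begin{equation}\label{e:stairsup}
\begin{split}
E_{n,k}&\le\frac{nq}k+rnp+np\cdot rskp\,(4+\log k)+O(\log k)\\
&=\frac{nq}k+(r+o(1))np.
\end{split}
\end{equation}

\step{Step 2: the lower bound} Take an optimal algorithm. It makes on average at least $nq/k$ negative tests. By \eqref{e:stairsup}, eventually it makes on average at most $(r+1)np$ positive tests and at most $2n/k$ tests in all. Call a defective \emph{light} if it has fewer than $r$ witnesses, and let $\rho np$ be the expected number of light defectives. A test is a witness of at most one item, so
\begin{equation}\label{e:light}
E_{n,k}\ge nq/k+r(1-\rho)np.
\end{equation}
It suffices to prove that $\rho\to0$.

Fix $\eps\in(0,1)$ and mark each item with probability $\eps$, independently of everything else. Split $D$ into the set $D_0$ of unmarked defectives, the set $D_1$ of marked defectives that are not light, and the set of marked light ones. Given $D_0$, the other items are independently defective with probability $\eps p/(q+\eps p)\le p$. Hence
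\begin{equation*}
H(D\mid D_0)=n(q+\eps p)\,h\left(\frac{\eps p}{q+\eps p}\right)\ge\eps np\log(1/p).
\end{equation*}
By subadditivity of entropy and concavity of $h$,
\begin{equation*}
H(D_1)\le nh(\eps(1-\rho)p)\le\eps(1-\rho)np\log(1/p)+O(np).
\end{equation*}

Let $Y$ be the binary word whose $t$th letter is 1 when the $t$th pool meets $D$ but not $D_0\cup D_1$. Given $D_0$ and $D_1$, the letters of $Y$ determine the successive outcomes. So $Y$ ranges over a prefix-free set and determines $D$. A letter 1 comes either from a witness of a marked light defective or from a pool with at least two defectives, all of them marked. The marks are independent of the run. So the expected number of ones is at most $\eps np\,[(r-1)\rho+(r+1)\eps]$. Applying \eqref{e:gibbs} conditionally, with $y=kp$, we get
\begin{equation*}
H(D\mid D_0,D_1)\le\eps np\,[(r-1)\rho+(r+1)\eps]\log\frac1{kp}+O(np).
\end{equation*}
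Substitute these three estimates into $H(D\mid D_0)\le H(D_1)+H(D\mid D_0,D_1)$ and divide by $\eps np\log(1/p)$. As $\log\frac1{kp}\sim\gamma^{-1}\log\frac1p$, we obtain
\begin{equation*}
\rho\left(1-\frac{r-1}\gamma\right)\le\frac{(r+1)\eps}\gamma+o(1).
\end{equation*}
Since $r-1<\gamma$ and $\eps$ is arbitrary, $\rho\to0$. The first claim now follows from \eqref{e:stairsup}, \eqref{e:light} and $nq/k=n/k-o(np)$.

\step{Step 3: comparison with $L$} Taking $n$ sufficiently large for each $p$ gives $c_k(p)=1/k+(r+o(1))p$. By \eqref{e:theta}, $\theta\to0$ and $\theta\log(1/\theta)\sim kp\log(1/p)=p^{1-a+o(1)}$. Thus $\theta\sim\gamma kp$, and $L=\frac q{k(1-\theta)}=1/k+(\gamma+o(1))p$. $\qed$

\medskip\noindent\emph{Proof of Proposition \ref{p:chain}.} After each push has been processed, any two adjacent items of the stack have been tested together with a positive result. So the classifications made by CTA are correct.

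Run CTA on an infinite sequence, and cut the sequence into cycles at the moments when the stack becomes empty. The cycle lengths are independent copies of a variable $\ell$. Consider the walk that moves by $+2$ for each defective and by $-1$ for each good item of a cycle. A removed triple has sum zero, so before the cycle ends the walk equals the sum over the stack.

If the first item is defective, this sum is at least 1, since no two good items are adjacent. The cycle ends with the removal of a triple, when the walk is at 0. If the first item is good, the sum is at least $-1$. The cycle then ends with the removal of two good items, when the walk is at $-2$. Hence $\ell-1$ is the time the walk takes to descend $1+X$ levels, where $X$ indicates that the first item is defective.

Put $\delta=1-3p>0$. The steps have mean $-\delta$ and variance $9pq$. The time to descend one level has exponential tails and, by Wald's identities, mean $1/\delta$ and variance $9pq/\delta^3$. Therefore
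\begin{equation*}
\Mean\ell=1+\frac{1+p}\delta=\frac{2q}\delta,\qquad
\Var\ell=\frac{9pq(1+p)}{\delta^3}+\frac{pq}{\delta^2}=\frac{2pq(5+3p)}{\delta^3}.
\end{equation*}
Every item except the first of a cycle triggers one test. So $T_n=n-K_n+S_n$, where $K_n$ is the number of cycles begun and $S_n$ is the final size of the stack. Moreover, $\Mean S_n\le\sum_jj\Prob(\ell>j)<\infty$. By renewal theory, $\Mean K_n=n/\Mean\ell+O(1)$, and $(K_n-n/\Mean\ell)/\sqrt n$ is asymptotically normal with mean zero and variance $\Var\ell/(\Mean\ell)^3$. Both claims follow. $\qed$

\medskip\noindent\emph{Proof of Theorem \ref{t:pairs}.} The upper bounds follow from Proposition \ref{p:chain} and the known mean of PTA. For $p\ge\frac{3-\sqrt5}2$ the lower bound is Ungar's theorem. Assume therefore that $q(1+q)\ge1$.

\step{Step 1: counting tests} View an algorithm as a decision tree with pool $S_t$ at node $t$. We may assume that no pool contains a previously cleared item and that no test has a predictable outcome. In particular, no pool is repeated along a branch. A set $D$ reaches $t$ if and only if it avoids the items cleared before $t$ and meets every earlier positive pool. In that case we call $(t,D)$ a \emph{visit} and give it weight $\mu(D)=p^{|D|}q^{n-|D|}$. The expected number of tests $\Mean T$ is the total weight of all visits. We single out the total weights of four kinds of visits:
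\begin{itemize}
\item[] $N_s$: the test is negative and $|S_t|=s$;
\item[] $B_s$: the test is the last, but not the first, witness of a defective, and $|S_t|=s$;
\item[] $M$: the test is a witness of a defective, but neither its first nor its last;
\item[] $W$: the pool consists of two defectives, each of which has an earlier witness.
\end{itemize}
We claim that
\begin{equation}\label{e:count}
\Mean T\ge\frac{N_1}q+\frac{N_2}{q^2}+B_1+\frac{B_2}q+M+W.
\end{equation}
A negative visit $(t,Z)$ yields the visits $(t,Z\cup Q)$, $Q\subseteq S_t$, of total weight $\mu(Z)q^{-|S_t|}$. These account for the first two terms. In none of them does a member of $S_t$ have an earlier witness, whereas some member does in every visit counted below.

A visit $(t,Z+u)$ of kind $B_2$, with $S_t=\{u,v\}$ disjoint from $Z$, has the companion $(t,Z+u+v)$, whose weight is $p/q$ times its own. An earlier witness of $u$ in $Z+u$ cannot contain $v$, because pools are not repeated. So in the companion $u$ has an earlier witness. The item $v$ has none, because $Z+u$ reaches $t$. Thus companions are distinct and are not of kind $W$. They are not of kind $B_s$ or $M$ either, since their pools contain two defectives. This proves \eqref{e:count}.

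\step{Step 2: counting items} Every good item is cleared exactly once, so
\begin{equation}\label{e:goods}
nq=N_1+2N_2.
\end{equation}
If $t$ is the only witness of $v$ in $D$, then $(t,D-v)$ is a negative visit. Each negative visit $(t,Z)$ arises in this way at most once. Indeed, if $S_t=\{u,v\}$, then $Z+u$ and $Z+v$ both give a positive outcome at $t$. A later test must separate them, and that test is a second witness of $u$ in $Z+u$ or of $v$ in $Z+v$. Counting the other defectives by their last witnesses, we obtain
\begin{equation}\label{e:single}
np\le\frac pq(N_1+N_2)+B_1+B_2.
\end{equation}

\step{Step 3: individual tests} We show that
\begin{equation}\label{e:key}
B_1\le N_1+M/q+3W.
\end{equation}
Let $(t,D)$ be of kind $B_1$,  with $S_t=\{v\}$. The visits in which $v$ has at least three witnesses have total weight at most $M$, as one sees by passing to the second witness.

Otherwise $v$ has exactly one earlier witness. Since the outcome at $t$ is not predictable, its pool is $\{v,u\}$ with $u$ uncleared. Then $(t,D-v+u)$ is a negative visit of the same weight.

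For a negative visit $(t,D')$ with $S_t=\{v\}$, call $u\in D'$ \emph{private} if $\{v,u\}$ is its only witness before $t$. Let $j(t,D')$ be the number of private items. The item $u$ above is private in $D-v+u$. Since $j\le1+\binom j2$,
\begin{equation}\label{e:private}
B_1\le M+N_1+\sum_{(t,D')}\mu(D')\binom{j(t,D')}2,
\end{equation}
where the sum runs over negative visits with $|S_t|=1$.

Consider such a visit together with two private items $u_1,u_2$, and put $Z=D'-u_1-u_2$. The earlier positive pools that miss $Z$ are $\{v,u_1\}$, $\{v,u_2\}$ and possibly $\{u_1,u_2\}$. There are two cases.
\begin{itemize}
\item The pool $\{u_1,u_2\}$ has not been tested. Then $D''=Z+v$ reaches $t$, and the first three witnesses of $v$ in $D''$ are the two pools $\{v,u_1\}$, $\{v,u_2\}$ and the test $t$. The visit of $D''$ to the second of them is of kind $M$, and it determines $v$, $t$, $\{u_1,u_2\}$ and $D'$. Since $\mu(D')=(p/q)\mu(D'')$, this case contributes at most $(p/q)M$ to the sum in \eqref{e:private}.

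\item All three sides of the triangle $\{v,u_1,u_2\}$ have been tested. Let $\{x,y\}$ be the side tested last, at node $t'$, and let $z$ be the third vertex. The set $Z+x+y$ reaches $t$, and hence $t'$. The visit $(t',Z+x+y)$ is of kind $W$ and has weight $\mu(D')$. It determines $Z$. It also determines $z$, because the only positive pools before $t'$ that miss $Z$ are $\{x,z\}$ and $\{y,z\}$. There are three choices for $v$. Each determines $D'$, and then $t$ is the node where $v$ is cleared in the run on $D'$. So this case contributes at most $3W$.
\end{itemize}
Since $1+p/q=1/q$, inequality \eqref{e:key} follows.

\step{Step 4: conclusion} Put
\begin{equation*}
\beta=\min\left\{\frac1q,\ 2-\frac1{q(1+q)}\right\},\qquad \alpha=\frac{1-\beta pq}{2q^2}.
\end{equation*}
Then $1\le\beta\le4/3$. For the upper estimate, use the first term if $q\ge3/4$ and the second otherwise. Multiply \eqref{e:goods} by $\alpha$, \eqref{e:single} by $\beta$ and \eqref{e:key} by $\beta-1$, and add:
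\begin{multline*}
n(\alpha q+\beta p)\le\left(\alpha+\frac\beta q-1\right)N_1+\frac{N_2}{q^2}+B_1+\beta B_2\\
+\frac{\beta-1}qM+3(\beta-1)W.
\end{multline*}
The inequality $\alpha+\beta/q-1\le1/q$ is equivalent to $\beta\le2-\frac1{q(1+q)}$. Also $\beta\le1/q$ and $(\beta-1)/q\le3(\beta-1)\le1$. By \eqref{e:count},
\begin{equation*}
\frac{\Mean T}n\ge\alpha q+\beta p=\frac1{2q}+\frac{\beta p}2=\min\left\{\frac{1+p}{2q},\frac{2-q^2}{1+q}\right\}.
\end{equation*}
The first term is the minimum exactly when $2q^2+q-2\ge0$, that is, when $p\le\frac{5-\sqrt{17}}4$. $\qed$

\end{document}
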